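# How Little Regularization Does Leave-One-Out Cross-Validation Need in Kernel Quantile Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leave-one-out cross-validation is the benchmark that common tuning criteria for kernel quantile regression (KQR) try to approximate. Guarantees that cover all bounded kernels and all input distributions have come from uniform stability. They require the regularization parameter λ, attached to a sum of n losses, to tend to infinity. We prove that nλ → ∞ is enough. We assume iid data, a bounded kernel, and a response with a finite second moment whose conditional density is bounded below on an interval to which predictions are truncated. Nothing is assumed about the input distribution, the spectrum of the kernel, or the smoothness of the quantile function. We also prove that, for the median, the threshold is sharp up to a power of log n. For large n and any λ ≤ n⁻¹(log n)⁻⁴⁵, there is a distribution, depending on n and λ and satisfying the same assumptions, under which cross-validation with the linear kernel misses the prediction error by a constant on average.

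KEY WORDS: Algorithmic stability; Cross-validation; Quantile regression; Reproducing kernel Hilbert space; Symmetrization.

## 1. INTRODUCTION

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent observations from a distribution $P$, and let $\mathcal H_K$ be the reproducing kernel Hilbert space of a kernel with $K(x,x)\le1$. The KQR estimate of the conditional $\tau$-quantile is $\hat f=\beta_0+h$, where $(\beta_0,h)$ solves

$$\min_{\beta_0\in\mathbb R,\ h\in\mathcal H_K}\ \sum_{i=1}^n\rho_\tau\big(Y_i-\beta_0-h(X_i)\big)+\frac\lambda2\|h\|^2, \tag{1}$$

and $\rho_\tau(r)=r(\tau-1\{r<0\})$ is the check function. Li, Liu, and Zhu (2007) computed the solution of (1) for all λ at once and showed that its divergence is the number of interpolated responses. To select λ, they substituted this number into the Schwarz criterion and into generalized approximate cross-validation (Yuan 2006). The latter is an approximation to the robust cross-validation score of Oh, Nychka, Brown, and Charbonneau (2004),

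$$\frac1n\sum_{i=1}^n\rho_\tau\big(Y_i-\hat f^{[-i]}(X_i)\big), \tag{2}$$

in which $\hat f^{[-i]}$ is fitted without $Z_i$. The usual argument for (2) is that it is nearly unbiased. That argument does not say whether (2) is close to the prediction error of the function fitted to the sample at hand. We ask on which part of the solution path this can be guaranteed.

The standard approach is through stability (Devroye and Wagner 1979; see Lei 2025 for a review). Bousquet and Elisseeff (2002) showed that, for problems such as (1) without an intercept, deleting an observation changes the fit by $O(1/\lambda)$ everywhere. For a bounded loss, the leave-one-out estimate then has mean squared error $O(1/n+1/\lambda)$. Feldman and Vondrák (2019) and Bousquet, Klochkov, and Zhivotovskiy (2020) sharpened the tail bounds for uniformly stable algorithms, but their bounds also need $\lambda\to\infty$. In that range even the training error is consistent, so these results do not explain why cross-validation is needed.

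Other results restrict the model or the inputs. Kearns and Ron (1999) require a VC dimension that is small relative to $n$. Work on dimension proportional to $n$ places distributional conditions on the features (e.g., Rad, Zhou, and Maleki 2020; Patil, Wei, Rinaldo, and Tibshirani 2021). For quantile regression, Gibbs, Cherian, and Candès (2025) proved that leave-one-out *coverage* is consistent in the proportional regime. We know of no guarantee for the check loss that covers all bounded kernels and all input distributions when λ stays bounded.

Our results concern predictions truncated to an interval on which the conditional density of the response is bounded below, and responses with a bounded second moment.

- Cross-validation estimates the prediction error with mean absolute error $O(\{(\lambda^{-1}+\log n)/n\}^{1/8})$, uniformly over bounded kernels and input distributions. This extends the guaranteed range of λ by a factor of $n$.
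- Over the same range, cross-validation selects λ from a geometric grid of logarithmic size with vanishing regret. If the density is also bounded above, the leave-one-out residuals consistently estimate the distribution of the prediction errors.
- For $\tau=1/2$, the range cannot be extended by more than a power of $\log n$. The counterexample uses the linear kernel in at most $n$ dimensions.

If the loss in (1) is averaged instead of summed, the stability condition reads $\lambda\gg n^{-1}$ and the new threshold is $n^{-2}$.

A simple case shows why uniform stability asks too much. Take $\tau=1/2$ and a radial basis kernel so narrow that the kernel matrix is essentially the identity. Every response within $1/(2\lambda)$ of the intercept is interpolated. For bounded λ, deleting an observation therefore changes its own fitted value by a constant. The prediction at a new input is essentially the intercept, however, and this hardly moves. What matters for cross-validation is whether two observations can each change the prediction at the other. We show that this is rare when $n\lambda$ is large, and that it can be common when $n\lambda$ is small.

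Section 2 collects facts about the signs of held-out residuals. Section 3 uses them to establish consistency, and Section 4 gives the counterexample. Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. SIGNS OF HELD-OUT RESIDUALS

### 2.1 Problem Setup

Fix $\tau\in(0,1)$ and $\lambda>0$. For a finite dataset $D$, let $f_D=\beta_D+h_D$ solve (1). The function $h_D$ is unique. The optimal intercepts form a closed interval, and we take the one nearest to 0. The optimality conditions provide multipliers $\theta_i^D\in\partial\rho_\tau(y_i-f_D(x_i))$ with

$$\lambda h_D=\sum_i\theta_i^DK(\cdot,x_i),\qquad \sum_i\theta_i^D=0. \tag{3}$$

Apart from convexity, Sections 2 and 3 use only the following property of the fitting loss, with $\tau_0=\min(\tau,1-\tau)$:

$$|\theta|\le1\quad\text{and}\quad\theta\,\mathrm{sign}(r)\ge\tau_0\min(|r|,1)\qquad\text{for all }\theta\in\partial\rho_\tau(r). \tag{4}$$

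Their results therefore also hold for other convex losses satisfying (4), such as Huber's.

We make two assumptions.

- **Assumption A.** The kernel is measurable, $\mathcal H_K$ is separable, and $K(x,x)\le1$.
- **Assumption B.** We have $EY^2\le B^2$, and $Y$ has a conditional density $p(y\mid x)$ with $p(y\mid x)\ge q>0$ for $|y|\le1$.

Write $[t]=\max(-1,\min(t,1))$. Truncating predictions is customary in the theory of kernel methods (Steinwart and Christmann 2008), and it does not affect the fitting. An interval $[-M,M]$ is handled by replacing $(Y,\lambda)$ with $(Y/M,M\lambda)$. For example, a bounded regression function with normal, double exponential, or $t_3$ errors satisfies Assumption B for every $M$.

For a 1-Lipschitz function $L$, define

$$\mathrm{RCV}(\lambda)=\frac1n\sum_{i=1}^nL\big(Y_i-[\hat f^{[-i]}(X_i)]\big),\qquad R(\lambda)=\int L\big(y-[\hat f(x)]\big)\,dP(x,y). \tag{5}$$

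The main case is $L=\rho_\tau$. The quantity $R(\lambda)$ is random: it is the prediction error of the fit to all $n$ observations.

### 2.2 Adding and Deleting Observations

Fix finitely many data points and identify a set of indices with the corresponding dataset. The held-out residual of point $i$ relative to a set $S$ is

$$e_i(S)=y_i-f_{S\setminus\{i\}}(x_i).$$

It is a leave-one-out residual if $i\in S$ and a test residual otherwise.

**Lemma 1.** Let $j\notin S$, $S'=S\cup\{j\}$, and $\Delta=f_{S'}-f_S$. Then

$$\lambda\|h_{S'}-h_S\|^2+\sum_{i\in S}|\theta_i^{S'}-\theta_i^S|\,|\Delta(x_i)|\ \le\ \theta_j^{S'}e_j(S')\ \le\ |y_j-f_S(x_j)|. \tag{6}$$

In particular, a multiplier and its leave-one-out residual never have opposite signs. This consequence is Proposition 3.1 of Gibbs et al. (2025).

**Lemma 2.** Let $S\ne S'$, and suppose that $e_i(S)$ and $e_i(S')$ are nonzero for all $i\in S\triangle S'$. Then $e_i(S)$ and $e_i(S')$ have the same sign for at least one $i\in S\triangle S'$.

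Lemma 2 is the condition by which Szabó and Welzl (2001) characterize unique sink orientations of the cube.

### 2.3 Symmetrization

Lemma 2 lets us symmetrize the signs of leave-one-out residuals almost as though the fit had been chosen in advance. Let $D=(Z_1,\dots,Z_n)$, let $D_0$ be a fixed and possibly empty dataset, and put

$$U_i=1\{Y_i<f_{D_0\cup D\setminus\{Z_i\}}(X_i)\}.$$

For a class $\mathcal G$ of measurable functions with values in $[-1,1]$, separable in the supremum norm, define

$$\Gamma(\mathcal G,D_0)=\sup_{g\in\mathcal G}\Big|\frac1n\sum_{i=1}^ng(Z_i)U_i-\int g(x,y)1\{y<f_{D_0\cup D}(x)\}\,dP\Big|.$$

**Lemma 3.** Under Assumptions A and B, with independent random signs $\varepsilon_i$,

$$E\,\Gamma(\mathcal G,D_0)\le\frac1nE\sup_{g\in\mathcal G}\Big|\sum_{i=1}^{2n}\varepsilon_ig(Z_i)\Big|+2\sqrt{\frac{\log(2n+1)}n}.$$

The bound involves the complexity of the weights $g$ but not that of the fit. It is similar in spirit to the bounds of Campi and Garatti (2023) for compression schemes. In KQR, however, every observation can affect the fit.

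## 3. CONSISTENCY OF CROSS-VALIDATION

### 3.1 The Influence of One Observation

When λ is small, $\|h_D\|^2$ can be of order $n/\lambda$, which is too large for uniform convergence. By Lemma 1, the *change* caused by one observation with a bounded held-out residual has squared norm only $O(1/\lambda)$. We use this change as the weight $g$ in Lemma 3. This is the source of the extra factor of $n$.

**Lemma 4.** Suppose that Assumptions A and B hold, and fix $z_0=(x_0,y_0)$. Put $f=f_D$, $f'=f_{D\cup\{z_0\}}$, and $s(x)=1+|f(x)|$. There is a constant $C$, depending only on τ, such that

$$E\int\min\Big\{\frac{|f'(x)-f(x)|}{s(x_0)},1\Big\}\,\big|1\{y<f'(x)\}-1\{y<f(x)\}\big|\,dP\le C\sqrt{(1+|y_0|)\,\frac{\lambda^{-1}+\log(2n+1)}n}. \tag{7}$$

Because of the factor $s(x_0)$, Lemma 4 does not say that the fit is stable. An observation at which the prediction is extreme may have a large influence. The lemma does imply that an observation has little influence on truncated predictions that are at least as extreme as its own. Of any two observations, then, one has little influence on the other, and this is enough.

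### 3.2 The Error Bound

**Theorem 1.** Under Assumptions A and B, there is a constant $C$, depending only on $(\tau,q,B)$, such that for every $n\ge3$, every $\lambda>0$, and every 1-Lipschitz $L$,

$$E\,|\mathrm{RCV}(\lambda)-R(\lambda)|\le C\Big(\frac{\lambda^{-1}+\log n}{n}\Big)^{1/8}. \tag{8}$$

The proof uses Lemma 3 a second time. The prediction error can be written as a weighted probability that $Y$ falls below the fit, with a weight determined by the conditional density. The corresponding weighted count of leave-one-out signs is therefore close to $R(\lambda)$. Lemma 4 shows that it is also close to $\mathrm{RCV}(\lambda)$.

**Corollary 1.** Suppose that Assumptions A and B hold, and let $\hat\lambda$ minimize RCV over $\Lambda=\{2^j\lambda_0:0\le j<m\}$. Then

$$E\Big\{R(\hat\lambda)-\min_{\lambda\in\Lambda}R(\lambda)\Big\}\le C\Big\{(n\lambda_0)^{-1/8}+m\Big(\frac{\log n}n\Big)^{1/8}\Big\},$$

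where $C$ depends only on $(\tau,q,B)$.

The comparison here is with the best fit to the full sample. A validation set gives a comparison with the best fit to a subsample.

**Corollary 2.** Suppose that Assumptions A and B hold and that $p(y\mid x)\le Q$. Let $\hat F$ be the empirical distribution function of the residuals $Y_i-[\hat f^{[-i]}(X_i)]$, and let $F$ be the distribution function of $Y-[\hat f(X)]$ given the data. If $n\to\infty$ and $n\lambda\to\infty$ with $(\tau,q,B,Q)$ fixed, then $E\sup_t|\hat F(t)-F(t)|\to0$, uniformly over $K$ and $P$.

Under these conditions, jackknife prediction intervals around $[\hat f]$ have asymptotically correct coverage conditional on the training data. Steinberger and Leeb (2023) obtained such conclusions for stable algorithms.

## 4. FAILURE BELOW THE THRESHOLD

**Theorem 2.** Let $\tau=1/2$ and $L=\rho_{1/2}$. There are absolute constants $c_0>0$ and $n_0$ with the following property. For every $n\ge n_0$ and $0<\lambda\le n^{-1}(\log n)^{-45}$, there is a distribution with inputs in the unit ball of $\mathbb R^p$, $p\le n$, that satisfies Assumption B with $q=1/8$ and $B=6$, and for which KQR with $K(x,x')=\langle x,x'\rangle$ has

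$$E\,|\mathrm{RCV}(\lambda)-R(\lambda)|\ge c_0.$$

Consider the median with $\lambda=n^{-a}$, and take the worst case over Assumptions A and B with these $q$ and $B$. By Theorems 1 and 2, the error of cross-validation tends to 0 if $a<1$ and stays away from 0 if $a>1$.

The example rests on the nonuniqueness of the median of an even number of points, the case that Li et al. (2007, sec. 2.2) treat separately when starting their path. We create many small groups of observations, called sites. At a site of even size the loss is flat on an interval, and the penalty selects the point of that interval nearest to a shared coefficient $c$. Other observations force $c$ to be a parity of the whole sample. Moving $c$ by one unit changes the penalty by $O(n\lambda)$, so this is possible only when $n\lambda$ is small.

Parity is a familiar way to defeat leave-one-out for arbitrary algorithms (Kearns and Ron 1999). The task here is to make the convex problem (1) compute a parity from iid data, using a bounded kernel. We borrow repeated folding from Ben-Tal and Nemirovski (2001) and the linear description of a parity check from Feldman, Wainwright, and Karger (2005).

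### 4.1 The Distribution

Let $J$ be the power of 2 in $[n/(\log n)^5,\,2n/(\log n)^5)$, and let $T=2^H$ be the power of 2 in $[(\log n)^{11},\,2(\log n)^{11})$. Put

$$k=\Big\lfloor\frac n{1000J}\Big\rfloor,\qquad m=(\log n)^4,\qquad \delta=(\log n)^{-5/4},\qquad w_t=\frac{8^{-t}}{8T}\quad(0\le t\le H).$$

There are $J$ blocks, each with $k$ sites. The coefficient vector $u$ consists of:

- a scalar $u_0$;
- a coefficient $a_s$ for each site $s$;
- coefficients $v_{b,0},\dots,v_{b,H}$ for each block $b$;
- one coefficient for each internal node of a complete binary tree with leaves $v_{1,H},\dots,v_{J,H}$. The coefficient at the root is $c$.

We specify an input $x=\phi/6$ by its predictor $\beta_0+\langle u,\phi\rangle$. Two *anchor* inputs have predictors $\beta_0$ and $\beta_0+u_0$. For every other input we give the predictor at $(\beta_0,u_0)=(5,1)$, so that a constant term $A$ means a loading of $A-5$ on $u_0$.

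1. *Site inputs.* Site $s$ of block $b$ has a *plain* input with predictor $a_s+c$ and a *shifted* input with predictor $a_s+c+3+2w_0v_{b,0}$. Each has probability $1/n$.
2. *Ranking inputs.* For each block $b$ and each label $l\in\{0,\dots,T-1\}$, there is an input with predictor $5+w_0(v_{b,0}-l)$ and probability $8k/(nT)$.
3. *Gate inputs.* For each affine form $\omega$ in (9)–(11) below, there are two inputs with predictors $5\pm\omega/m$. Each has probability $2m/(3n)$.

Each block has the form

$$\tfrac12w_0(v_{b,0}+1). \tag{9}$$

For $1\le t\le H$ and $z=v_{b,t-1}-2^{H-t}$, it also has the three forms

$$w_t(z-v_{b,t}),\qquad w_t(z+v_{b,t}),\qquad w_t(T-v_{b,t}). \tag{10}$$

An internal node with coefficient $v$ and children $v',v''$ has the four forms

$$w_H(v'+v''-v),\quad w_H(v'-v''+v),\quad w_H(v''-v'+v),\quad w_H(2-v'-v''-v). \tag{11}$$

The site and ranking inputs have total probability $.01+o(1)$, and the gate inputs have total probability $O(JHm/n)=o(1)$. The two anchors share the rest equally. For large $n$, we have $|\phi|\le6$ and $\dim u\le n$.

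Given the input, the response is *low*, meaning uniform on $[-1,1]$, with probability $1/4$. Otherwise it is *high* and equals 5, except that the high value at the second anchor is 6. These atoms are smoothed at the end of the proof.

### 4.2 The Fitted Function

In block $b$, let $M_b$ and $M_b'$ be the numbers of ranking observations with high and low responses. Let $l_{b,(1)}\le\dots\le l_{b,(M_b)}$ be the labels of the high ones. Call a sample *regular* if the following hold.

- At each anchor, high responses outnumber low ones by at least $n/5$. At most $n/50$ observations are not at anchors.
- In each block, $5k<M_b<7k$, and $M_b'$ plus twice the number of shifted observations is less than $5k$.
- For each form, the total number of high responses at its two inputs is within $\delta m/2$ of $m$. The numbers of low responses at the two inputs differ by at most $\delta m/2$.

By Chernoff's inequality, a sample of size $n$ or $n-1$ is irregular with probability smaller than any power of $1/n$.

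Put $\eta_b=2w_0v_{b,0}$. The *location* of a site observation is $y$ if it is plain and $y-3-\eta_b$ if it is shifted. For $|\eta_b|<1/2$, the locations fall into four disjoint clusters, in the order

$$\text{shifted low}\ <\ \text{plain low}\ <\ \text{shifted high}\ <\ \text{plain high}. \tag{12}$$

Only the plain low cluster meets $[-1,1]$. Let $I_s(\eta_b)$ be the interval of medians of the locations at site $s$, with $I_s=\mathbb R$ for an empty site. Let $\nu_s$ be the number of shifted observations in the upper half of these locations minus the number in the lower half, ignoring the middle observation if there is one. By (12), $\nu_s$ does not depend on $\eta_b$. Finally, put

$$N_b=2\sum_{s\in b}\nu_s-M_b',\qquad r_b=\lceil(M_b+N_b)/2\rceil.$$

**Lemma 5.** For large $n$, $0<\lambda\le n^{-1}(\log n)^{-45}$, and any regular sample, the minimizer of (1) is unique. It has $\beta_0=5$, $u_0=1$, and

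$$v_{b,0}=l_{b,(r_b)},\qquad c=\Big(\sum_bl_{b,(r_b)}\Big)\bmod 2. \tag{13}$$

At each site, $a_s+c$ is the point of $I_s(\eta_b)$ nearest to $c$. The prediction at every input other than a site input exceeds 1.

Deleting one site observation can move $r_b$ by one and so change $c$. The deleted observation is then scored against a fit that differs from the full-sample fit at a positive fraction of all sites.

## 5. CONCLUSION

Under Assumptions A and B, leave-one-out cross-validation of the truncated KQR fit is consistent whenever $n\lambda\to\infty$. This range includes fits that interpolate most of the sample. For the median, no guarantee under the same assumptions can reach more than a power of $\log n$ further.

We have not closed that logarithmic gap, and we do not claim that the exponent $1/8$ is optimal. Theorem 1 controls absolute error, so it does not give optimality relative to a vanishing excess risk. The distribution in Theorem 2 depends on $n$ and λ, and its densities are not uniformly bounded above. We do not know whether an upper bound on the density moves the threshold, or how much of Theorem 1 survives without truncation or without the lower bound on the density.

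## APPENDIX: PROOFS

### Proof of Lemma 1

For later use, add $\epsilon\beta_0^2/2$ to (1), with $\epsilon\ge0$. The second equation in (3) becomes $\sum_i\theta_i^D=\epsilon\beta_D$. Take any index sets $S$ and $S'$, extend their multipliers by zero, and put $\Delta=f_{S'}-f_S$. The reproducing property gives

$$\sum_i(\theta_i^{S'}-\theta_i^S)\Delta(x_i)=\lambda\|h_{S'}-h_S\|^2+\epsilon(\beta_{S'}-\beta_S)^2.$$

The terms with $i\in S\cap S'$ are nonpositive, because the subdifferential is monotone and the residual changes by $-\Delta(x_i)$. Hence

$$\begin{aligned}&\lambda\|h_{S'}-h_S\|^2+\epsilon(\beta_{S'}-\beta_S)^2+\sum_{i\in S\cap S'}|\theta_i^{S'}-\theta_i^S|\,|\Delta(x_i)|\\&\qquad=\sum_{i\in S'\setminus S}\theta_i^{S'}\Delta(x_i)-\sum_{i\in S\setminus S'}\theta_i^S\Delta(x_i).\end{aligned} \tag{A.1}$$

For $i\in S'\setminus S$, property (4) gives $\theta_i^{S'}(y_i-f_{S'}(x_i))\ge0$, that is,

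$$\theta_i^{S'}\Delta(x_i)\le\theta_i^{S'}e_i(S). \tag{A.2}$$

If $S'=S\cup\{j\}$, then $e_j(S)=e_j(S')$. Now (6) follows from (A.1), (A.2), and $|\theta_j^{S'}|\le1$, for every $\epsilon\ge0$. ∎

### Proof of Lemma 2

First let $\epsilon>0$, and suppose that $e_i(S)e_i(S')<0$ for every $i\in S\triangle S'$. For $i\in S'\setminus S$, Lemma 1 gives $\theta_i^{S'}e_i(S')\ge0$, and therefore

$$\theta_i^{S'}e_i(S)\le0. \tag{A.3}$$

By (A.2), and by the same argument with $S$ and $S'$ exchanged, the right side of (A.1) is nonpositive. Thus $f_S=f_{S'}$. Without loss of generality there is an $i\in S'\setminus S$. Its residual $y_i-f_{S'}(x_i)$ equals $e_i(S)\ne0$. By (4), $\theta_i^{S'}e_i(S)>0$, which contradicts (A.3).

It remains to let $\epsilon\downarrow0$. Write $F_D$ for the objective in (1) and $(\beta^\epsilon,h^\epsilon)$ for the perturbed minimizer. Comparison with $(\beta_D,h_D)$ shows that $|\beta^\epsilon|\le|\beta_D|$ and $F_D(\beta^\epsilon,h^\epsilon)\to\min F_D$. Since $F_D(\beta,h)-\min F_D\ge\lambda\|h-h_D\|^2/2$, we have $h^\epsilon\to h_D$. Every limit point of $\beta^\epsilon$ is then an optimal intercept of absolute value at most $|\beta_D|$, so it equals $\beta_D$. The finitely many nonzero residuals in the lemma therefore keep their signs for small $\epsilon$. ∎

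### Proof of Lemma 3

Draw further independent observations $Z_{n+1},\dots,Z_{2n}$. For $S\subseteq\{1,\dots,2n\}$, let $\xi_i(S)=1$ if $i\in S$ and $\xi_i(S)=-1$ otherwise. Let $U_i(S)=1\{e_i(S)<0\}$, with $D_0$ included in every fit. Because $Y$ has a conditional density, almost surely none of these residuals is zero. Jensen's inequality and exchangeability give

$$nE\,\Gamma(\mathcal G,D_0)\le E\sup_g\Big|\sum_{i=1}^{2n}\xi_i(S)U_i(S)g(Z_i)\Big|, \tag{A.4}$$

where $S$ is uniform among the sets of size $n$ and independent of the data.

Condition on the data, and put $\sigma_i(S)=\xi_i(S)(2U_i(S)-1)$. If $S\ne S'$, Lemma 2 provides an index at which $\xi_i$ differs and $U_i$ agrees. So $S\mapsto\sigma(S)$ is injective. Consequently, each of $\xi(S)$ and $\sigma(S)$ is uniform on a subset of $\{-1,1\}^{2n}$ of relative size $\binom{2n}n4^{-n}\ge1/(2n+1)$.

Let $\Phi(\varepsilon)=\sup_g|\sum_i\varepsilon_ig(Z_i)|$. Since $\xi_iU_i=(\xi_i+\sigma_i)/2$, the supremum in (A.4) is at most $\{\Phi(\xi)+\Phi(\sigma)\}/2$. Changing one sign changes Φ by at most 2. The bounded differences inequality (McDiarmid 1989) therefore gives $Ee^{t(\Phi-E\Phi)}\le e^{nt^2}$ under the uniform law on the cube. For a subset $\mathcal A$ of relative size at least $1/(2n+1)$, Jensen's inequality yields

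$$E(\Phi\mid\mathcal A)-E\Phi\le\inf_{t>0}\frac{\log(2n+1)+nt^2}t=2\sqrt{n\log(2n+1)}.$$

Apply this to ξ and σ, and average over the data. ∎

### Proof of Lemma 4

Put $A=1+|y_0|$, $s=s(x_0)\ge1$, $\Delta=f'-f$, and $r=\sqrt{A/\lambda}$. Primes refer to the fit that includes $z_0$. Since $|y_0-f(x_0)|\le As$, Lemma 1 gives

$$\lambda\|h'-h\|^2+\sum_{i=1}^n|\theta_i'-\theta_i|\,|\Delta(X_i)|\le As. \tag{A.5}$$

Hence $g=[\Delta/s]$ belongs to the nonrandom class

$$\mathcal G=\{[a+h_0]:\ |a|\le r+1,\ \|h_0\|\le r\}.$$

The restriction on $a$ loses nothing, because $|h_0|\le r$ pointwise and so $[a+h_0]\equiv\pm1$ when $|a|\ge r+1$. The class is symmetric and truncation is 1-Lipschitz. The contraction principle (Ledoux and Talagrand 1991, chap. 4) gives

$$E\sup_{g\in\mathcal G}\Big|\sum_{i=1}^{2n}\varepsilon_ig(X_i)\Big|\le E\sup_{a,h_0}\sum_{i=1}^{2n}\varepsilon_i\{a+h_0(X_i)\}\le(2r+1)\sqrt{2n}. \tag{A.6}$$

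The integrand in (7) equals $g(x)(1\{y<f'(x)\}-1\{y<f(x)\})$, since each factor is zero or has the sign of $\Delta(x)$. Its integral is therefore at most

$$\frac1n\sum_{i=1}^n|g(X_i)|\,|U_i'-U_i|+\Gamma(\mathcal G,\emptyset)+\Gamma(\mathcal G,\{z_0\}). \tag{A.7}$$

Suppose that $U_i'\ne U_i$. Almost surely both leave-one-out residuals are nonzero, so Lemma 1 gives $\theta_i\theta_i'\le0$. The two in-sample residuals differ by $\Delta(X_i)$. By (4),

$$|\theta_i'-\theta_i|=|\theta_i'|+|\theta_i|\ge\tau_0\min\{|\Delta(X_i)|,1\}\ge\tau_0|g(X_i)|.$$

Also $|\Delta(X_i)|\ge s|g(X_i)|$. Thus (A.5) implies $\sum_{i:U_i'\ne U_i}g(X_i)^2\le A/\tau_0$. By the Cauchy–Schwarz inequality, the first term of (A.7) is at most $\sqrt{A/(n\tau_0)}$. Lemma 3 and (A.6) bound the expectations of the other two terms, which proves (7). ∎

### Proof of Theorem 1

*Step 1: Expressing the loss through signs.* Let $L'$ be a Borel version of the derivative of $L$ with $|L'|\le1$, and define

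$$\psi(x,y)=-\frac{1\{|y|\le1\}}{p(y\mid x)}\int L'(y'-y)\,p(y'\mid x)\,dy'.$$

Then $|\psi|\le1/q$ and $|\psi(x,y)|\,p(y\mid x)\le1\{|y|\le1\}$. By Fubini's theorem, for every real $t$,

$$E\big(\psi(Z)1\{Y<t\}\mid X\big)=E\big(L(Y-[t])-L(Y+1)\mid X\big).$$

Put $W(z,t)=L(y-[t])-L(y+1)-\psi(z)1\{y<t\}$ and $C_q=2+1/q$. We have $|W|\le C_q$ and

$$E\big(W(Z,t)\mid X\big)=0,\qquad E\big(|W(Z,t')-W(Z,t)|\ \big|\ X\big)\le2\big|[t']-[t]\big|. \tag{A.8}$$

With $W_i=W(Z_i,\hat f^{[-i]}(X_i))$, it follows that

$$\begin{aligned}\mathrm{RCV}-R={}&\frac1n\sum_iW_i+\Big\{\frac1n\sum_iL(Y_i+1)-EL(Y+1)\Big\}\\&+\Big\{\frac1n\sum_i\psi(Z_i)U_i-\int\psi(x,y)1\{y<\hat f(x)\}\,dP\Big\}.\end{aligned} \tag{A.9}$$

The second term has mean absolute value at most $B/\sqrt n$. By Lemma 3 with $\mathcal G=\{q\psi\}$, the third has mean absolute value at most $C\sqrt{(\log n)/n}$. For the first,

$$E\Big(\frac1n\sum_iW_i\Big)^2\le\frac{C_q^2}n+|EW_1W_2|. \tag{A.10}$$

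*Step 2: Reduction to mutual influence.* Let $f$ be the fit to $Z_3,\dots,Z_n$. Put $s(x)=1+|f(x)|$ and $W_i^\circ=W(Z_i,f(X_i))$ for $i=1,2$. None of $W_2^\circ$, $f$, and $\hat f^{[-1]}$ depends on $Y_1$. Integrating over $Y_1$ and using (A.8) gives $EW_1W_2^\circ=EW_1^\circ W_2^\circ=0$. Likewise, $EW_1^\circ W_2=0$. Hence

$$EW_1W_2=E(W_1-W_1^\circ)(W_2-W_2^\circ).$$

Let $f'=\hat f^{[-1]}$, which is the fit after adding $Z_2$. Put

$$d=\big|[f'(X_1)]-[f(X_1)]\big|,\qquad \mathcal O=\{s(X_1)\ge s(X_2)\}.$$

Neither $d$ nor $\mathcal O$ depends on $Y_1$. By symmetry between the two observations and by (A.8),

$$|EW_1W_2|\le4C_q\,E\big(|W_1-W_1^\circ|1_{\mathcal O}\big)\le8C_q\,E(d\,1_{\mathcal O}). \tag{A.11}$$

*Step 3: Bounding the influence.* If $d>0$, then, because $d\le2$,

$$|f'(X_1)-f(X_1)|\ge d+(|f(X_1)|-1)_+\ge d\,s(X_1)/2.$$

On $\mathcal O$, we therefore have $\min\{|f'(X_1)-f(X_1)|/s(X_2),1\}\ge d/2$. Given all the other variables, $Y_1$ falls between $f(X_1)$ and $f'(X_1)$ with probability at least $qd$. Apply Lemma 4 with sample size $n-2$ and $z_0=Z_2$, and then average over $Z_2$. This gives

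$$\frac q2E(d^21_{\mathcal O})\le C\zeta^{1/2},\qquad\text{where }\ \zeta=\frac{\lambda^{-1}+\log n}n.$$

By (A.11) and the Cauchy–Schwarz inequality, $|EW_1W_2|\le C\zeta^{1/4}$. Since $(\log n)/n\le\min(\zeta,1)$, substitution in (A.10) and (A.9) proves (8). ∎

### Proofs of Corollaries 1 and 2

The regret in Corollary 1 is at most $2\sum_{\lambda\in\Lambda}|\mathrm{RCV}(\lambda)-R(\lambda)|$. Apply (8), use $(a+b)^{1/8}\le a^{1/8}+b^{1/8}$, and sum the geometric series.

For Corollary 2, fix an integer $m\ge2$. For $|j|\le m^2$, let $L_j$ equal 1 to the left of $j/m$, equal 0 to the right of $(j+1)/m$, and be linear in between. Theorem 1, applied to each $L_j/m$, shows that $e=\max_j|\int L_j\,d(\hat F-F)|$ has $Ee\to0$ uniformly. The function $F$ is $Q$-Lipschitz, and its first absolute moment is at most $B+1$. Bracketing indicators by the $L_j$, and using monotonicity and Markov's inequality in the tails, gives $\sup_t|\hat F(t)-F(t)|\le e+C(Q+B+1)/m$. Let $n\to\infty$ and then $m\to\infty$. ∎

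### Proof of Lemma 5

With $\mu=36\lambda$, twice the objective in (1) is

$$\sum_i|y_i-\beta_0-\langle u,\phi_i\rangle|+\mu|u|^2.$$

Because $w_H=1/(8T^4)\ge(\log n)^{-44}/128$, we have

$$\mu n/w_H\to0\qquad\text{and}\qquad\delta\log n\to0. \tag{A.12}$$

*Step 1: The anchors.* Let $e=|\beta_0-5|+|\beta_0+u_0-6|$, and replace $(\beta_0,u_0)$ by $(5,1)$. The loss at the anchors falls by at least $ne/5$. Every other prediction moves by at most $6e$, so the remaining loss rises by at most $6ne/50$. The penalty rises by at most $2\mu e$. Thus $e=0$ at every minimizer.

*Step 2: The candidate.* Let $\mathbf v$ collect the block and tree coefficients. Regularity gives $|N_b|<M_b$, so $1\le r_b\le M_b$. Define $\mathbf v^*$ by

$$v_{b,0}^*=l_{b,(r_b)},\qquad v_{b,t}^*=|v_{b,t-1}^*-2^{H-t}|,$$

with each internal node equal to the sum of its children modulo 2. By induction, $v_{b,t}^*$ is an integer in $[0,2^{H-t}]$. In particular, $v_{b,H}^*\in\{0,1\}$ and $v_{b,H}^*\equiv v_{b,0}^*+1\pmod 2$. Since $J$ is even, the root is as in (13).

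Let $\Psi(\mathbf v)$ be the objective minimized over the $a_s$. This function is convex, so it suffices to show that $\mathbf v^*$ is a strict local minimizer. We work in a small neighborhood of $\mathbf v^*$. There $|\eta_b|<1/2$, the ranking and gate predictors exceed 1, and the form (9) and the last form in (10) are positive.

*Step 3: The sites.* In terms of $t=a_s+c$, site $s$ contributes the sum of the distances from $t$ to its locations, plus $\mu(t-c)^2$. Outside $I_s$, the sum has slope at least 1 in absolute value. All locations are within 6 of $c$, and $12\mu<1$. So the unique optimal $t$ is the point of $I_s$ nearest to $c$.

On $I_s$, the sum of distances equals the sum of the upper half of the locations minus the sum of the lower half. The site therefore contributes

$$\text{constant}-\nu_s\eta_b+\mu\,\mathrm{dist}\big(c,I_s(\eta_b)\big)^2. \tag{A.13}$$

*Step 4: The main terms.* By regularity, the two inputs of a form ω contribute $|\omega|$ plus an error that is a δ-Lipschitz function of ω. For now, set aside these errors and all terms containing μ. Write $d_{b,t}=|v_{b,t}-v_{b,t}^*|$.

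The ranking observations, the linear terms in (A.13), and the form (9) contribute, up to a constant,

$$w_0\Big\{\sum_{j=1}^{M_b}|v_{b,0}-l_{b,(j)}|-N_bv_{b,0}+\tfrac12v_{b,0}\Big\}.$$

With $j$ labels to the left of $v_{b,0}$, the slope is $w_0(2j-M_b-N_b+\frac12)$. It is at least $w_0/2$ for $j\ge r_b$ and at most $-w_0/2$ for $j<r_b$. These terms therefore exceed their value at $\mathbf v^*$ by at least $w_0d_{b,0}/2$.

For the forms (10), use

$$|z-v|+|z+v|-v=2\max(|z|,|v|)-v\ge|z|+\big|v-|z|\big|,$$

with equality at $v=|z|$. They exceed their value at $\mathbf v^*$ by at least $w_t(d_{b,t}-2d_{b,t-1})$. Since $w_t=w_{t-1}/8$, the total increase in block $b$ so far is at least $\frac14\sum_{t=0}^Hw_td_{b,t}$.

The four forms (11) sum to $2w_H$. Their absolute values thus sum to $w_H(2+G)$, where $G=G(v,v',v'')\ge0$, and $G$ vanishes at $\mathbf v^*$. Moreover,

$$|v-v^*|\le|v'-v'^*|+|v''-v''^*|+G. \tag{A.14}$$

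If the three starred values are 0, this follows from $v\le v'+v''+G$ and $-v\le v'-v''+G$. The other cases follow because $G$ is unchanged when any two of its arguments are subtracted from 1.

The main terms therefore increase by at least $V/4$, where

$$V=\sum_{b,t}w_td_{b,t}+w_H\sum_{\text{internal nodes}}G.$$

By (A.14), the absolute deviations from $\mathbf v^*$ on any one level of the tree sum to at most $V/w_H$. In particular,

$$|c-c^*|\le V/w_H,\qquad\|\mathbf v-\mathbf v^*\|_1\le(2+\log_2J)\,V/w_H. \tag{A.15}$$

*Step 5: The remaining terms.* Relative to their values at $\mathbf v^*$, the terms set aside change as follows.

- The errors for (9) and (10) change by at most $4\delta V$ in total.
- Each tree coefficient occurs in at most eight forms (11), so the errors for these forms change by $O(\delta\log n)V$.
- The distance in (A.13) is at most 6 and is 1-Lipschitz in each of $c$ and $\eta_b$. Summed over the sites, these terms change by $O(\mu n/w_H)V$.
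- The penalty $\mu|\mathbf v|^2$ falls by at most $2\mu T\|\mathbf v-\mathbf v^*\|_1=O(\mu n/w_H)V$.

By (A.12), $\Psi(\mathbf v)-\Psi(\mathbf v^*)\ge V/8$ for large $n$. By (A.15), this is positive for $\mathbf v\ne\mathbf v^*$. ∎

### Proof of Theorem 2

We first use the distribution of Section 4.1. Let $D=(Z_1,\dots,Z_n)$ and $D^-=(Z_2,\dots,Z_n)$. With probability $1-o(1)$, the sample $D$ and all its leave-one-out samples are regular. Truncated losses are bounded, so the complementary event contributes $o(1)$ to each expectation below. For a regular sample, put $\chi=2c-1$, and put $\chi=1$ otherwise.

*Step 1: The dependence of the loss on $c$.* For a regular sample $D$ and a new observation $z$, we claim that

$$\rho_{1/2}\big(y-[f_D(x)]\big)=\alpha(z,D)+\chi(D)\gamma(z,D), \tag{A.16}$$

where α and γ are bounded and depend on $D$ only through the observations at the site of $z$, if it has one.

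Away from the sites, the truncated prediction is 1. At a site, let $t$ be the point of $I_s$ nearest to $c$. At the shifted input, the truncated prediction is 1 if $t\ge-1$. If $t<-1$, it is the response of the shifted low observation located at the upper end of $I_s$. Neither the case nor the value depends on $c$ or $\eta_b$. At the plain input, the truncated prediction is $[t]$, which by (12) does not depend on $\eta_b$ and is nondecreasing in $c$. This proves (A.16), with $\gamma=0$ except at plain inputs. The same rules define α and γ for irregular samples.

*Step 2: The parity is nearly a fair coin.* Condition on everything except the last binary digits of the ranking labels. These digits are independent fair coins. They do not affect regularity, the ranks $r_b$, α, or γ.

In a given block of a regular sample, the values $\lfloor l/2\rfloor$ of the high ranking observations are distinct, except with probability at most $(7k)^2/T=o(1)$. When they are distinct, the digits do not affect the ordering, so the parities of $l_{b,(1)},\dots,l_{b,(M_b)}$ are independent fair coins. By (13), $\chi(D)$ then has conditional mean zero.

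Let $Z_0$ be a test observation, and let $\mathcal F=\{\chi(D)\ne\chi(D^-)\}$. From (A.16) and exchangeability,

$$E\{\chi(D)R\}=E\gamma(Z_0,D)+o(1),$$

$$E\{\chi(D)\,\mathrm{RCV}\}=E\{(1-2\cdot1_{\mathcal F})\,\gamma(Z_1,D^-)\}+o(1).$$

One extra observation falls at a given site with probability $2/n$, so $E\gamma(Z_0,D)=E\gamma(Z_1,D^-)+O(1/n)$. Hence

$$E\{\chi(D)(\mathrm{RCV}-R)\}=-2E\{1_{\mathcal F}\,\gamma(Z_1,D^-)\}+o(1). \tag{A.17}$$

*Step 3: No cancellation.* Suppose that $D$ and $D^-$ are regular and $\gamma(Z_1,D^-)\ne0$. Then $Z_1$ is plain, and the median interval of its site in $D^-$ meets $[0,1]$ in an interval of positive length.

If $Y_1$ is low, then the median after adding $Z_1$ lies in $[-1,1]$. Both before and after the addition, all shifted high observations are in the upper half and all shifted low ones are in the lower half. So $\nu_s$ is unchanged and $\mathcal F$ does not occur. If $Y_1=5$, then $\gamma\le0$, because the truncated prediction is nondecreasing in $c$ and lies below 5. In both cases $1_{\mathcal F}\gamma\le0$.

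*Step 4: A contribution of constant size.* Consider the event that $Z_1$ is plain and high and that its site contains exactly two other observations, one shifted low and one shifted high. Its probability tends to

$$\pi_0=\frac1{1000}\cdot\frac34\cdot\frac3{16}\,e^{-2}.$$

On this event the held-out prediction is $c(D^-)$, so $\gamma=-1/4$. Adding $Z_1$ changes $\nu_s$ from 0 to $-1$ and lowers $r_b$ by exactly 1. By (13) and Step 2, $\mathcal F$ then has conditional probability $1/2+o(1)$. Combining this with Step 3 and (A.17) gives

$$E|\mathrm{RCV}-R|\ge\pi_0/4-o(1),$$

uniformly over the stated range of λ. The same bound holds when the expectation is restricted to the event that $D$ and all its leave-one-out samples are regular.

*Step 5: Removing the atoms.* Fix $n$ and λ. Subtract $\epsilon$ times an independent uniform$(0,1)$ variable from each high response, where $0<\epsilon<1$. The new distribution has $|Y|\le6$ and a conditional density equal to $1/8$ on $[-1,1]$, so it satisfies Assumption B.

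As $\epsilon\downarrow0$, the convex objectives converge uniformly. On the regularity event, their limits have unique minimizers by Lemma 5, so all $n+1$ fits converge. By dominated convergence, $E|\mathrm{RCV}-R|\ge\pi_0/8$ for large $n$ and sufficiently small $\epsilon$. ∎
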